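# Learning With Guarantee Without Communication or Collisions: The Minimax Exponents 1/2, 2/3, 3/4 and 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constrained multi-armed bandits with two-level rewards model a controller that selects $m$ of $M$ channels, maximizes throughput, and must meet a guarantee on availability. We remove the controller. Each of $m<M$ users selects one arm and sees only its own rewards. The users share randomness, but they cannot communicate and, with high probability, must never collide. We determine the optimal exponent of the horizon $T$ for the larger of the violation and the regret against the best fixed feasible plan. For a guarantee *pooled* over the users, it is $1/2$ with stochastic rewards and $2/3$ with time-varying rewards. For *individual* guarantees, it is $3/4$ and $4/5$. With a controller, all four exponents are $1/2$. Our policies run in polynomial time, apply to all $m<M$, and need no Slater condition. The lower bounds match in $T$ up to logarithms. They are proved on networks of fixed size, with four users for the exponent $2/3$ and two users for the others.

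**Index Terms**—Multi-armed bandit, performance guarantee, distributed learning, collision avoidance, time-varying rewards, minimax lower bounds

## 1 Introduction

A network application that learns its parameters online must usually keep a service promise while it learns. Cai, Liu, Chen and Lui [1] model this by a bandit with two reward levels. The first level, such as channel availability, is stochastic and must stay above a threshold. The second, such as throughput, is stochastic or time-varying. A controller selects $m$ arms per slot to maximize the total of the products of the two levels. Their policy LG-S has regret and violation $\tilde O(\sqrt T)$. For LG-V they give regret $O(T^{2/3})$ and violation $O(T^{5/6})$. Later work gives $\tilde O(\sqrt T)$ for both measures in both reward models [2].

However, the $m$ selections are often made by $m$ separate devices. In opportunistic spectrum access, these devices may have no control channel, and two that pick the same channel destroy each other's transmissions. The remedy suggested in [1] is to exchange estimates as in [3], where deliberate collisions carry messages. Dedicated distributed policies are left open.

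Without a guarantee, stochastic rewards can be learned at rate $\tilde O(\sqrt T)$ with neither messages nor collisions [4], [5]. A guarantee changes the task. The users must now realize a randomized selection whose probabilities none of them knows exactly.

In this paper, we determine the price of doing so. It depends on how the rewards vary and on who holds the guarantee.

**TABLE 1.** Optimal order of max{regret, violation} for collision-free users with shared randomness, up to logarithms and factors in $m$ and $M$.

| | Stochastic rewards | Time-varying rewards |
|---|---|---|
| Pooled guarantee | $T^{1/2}$ | $T^{2/3}$ |
| Individual guarantees | $T^{3/4}$ | $T^{4/5}$ |

Each entry is achievable for every $m<M$, and is unimprovable at the network size stated in Theorem 3.

**Contributions.** (i) We design distributed policies, DLG-V and DLG-S, that attain all four rates. With a pooled guarantee, DLG-V matches the regret exponent of the centralized LG-V and improves its violation exponent. (ii) We prove that $2/3$ is optimal for four users in the single-guarantee model of [1]. (iii) We prove that giving one of two users its own guarantee raises the exponents to $3/4$ and $4/5$. (iv) All lower bounds hold even when the level-1 rewards are deterministic and known. The loss therefore comes from coordination under the guarantee and does not depend on having to estimate it.

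Section 2 presents the model. Section 3 gives the policies and the theorems. Section 4 constructs the networks behind the lower bounds. Sections 5–7 contain discussion, related work and conclusions. The theorems are proved in the appendices.

## 2 Distributed Constrained Multi-Armed Bandit Model

There are $m$ users, $M$ arms and $T$ slots, with $2\le m<M\le T$. In slot $t$, arm $i$ has a level-1 reward $U_i(t)\in[0,1]$, a level-2 reward $V_i(t)\in[0,1]$, and a compound reward $G_i(t)=U_i(t)V_i(t)$. The vectors $U(t)$ are i.i.d. with unknown mean $u$. We consider two reward models.

- *Stochastic.* The pairs $(U(t),V(t))$ are i.i.d. We write $g=\mathbb E\,G(t)$.
- *Time-varying.* An adversary chooses $V(t)$ knowing everything that happened before slot $t$. It is *oblivious* if it fixes the whole sequence in advance.

Each user knows its own index, $m$, $M$, $T$ and all thresholds. The users share independent random seeds $\omega_0,\omega_1,\dots$. The seed $\omega_0$ is available from the start, and $\omega_t$ is drawn in slot $t$, independently of that slot's rewards.

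User $a$ selects an arm $I_t^a$. If it is alone there, it observes both levels and collects the rewards. Colliding users collect nothing and may receive arbitrary feedback. Let $\mathcal I_t$ be the set of arms selected by exactly one user. A policy is *collision-free* if, on every instance, the probability that any collision occurs is at most $1/T$.

A *plan* $x=(x^1,\dots,x^m)$ consists of distributions on the arms whose sum $p(x)=\sum_a x^a$ lies in $[0,1]^M$. We call $p(x)$ its *selection vector*. We consider two kinds of guarantee, each with a convex *shortfall* function:

$$
\text{pooled: }\ \mathrm{sh}(x)=[\rho-u^\top p(x)]^+,\qquad
\text{individual: }\ \mathrm{sh}(x)=\sum_a[\rho_a-u^\top x^a]^+ .
$$

The pooled guarantee is the constraint of [1]. Let $\mathcal F(u)$ be the set of plans with zero shortfall. We assume only that it is nonempty.

### 2.1 Regret

Let $\mathcal H_t$ be the history before slot $t$, including $V(t)$ in the time-varying model. Let $g_t=\mathbb E[G(t)\mid\mathcal H_t]$. Let $x^a_{t,i}$ be the probability, given $\mathcal H_t$, that user $a$ is alone on arm $i$. The regret against the best fixed feasible plan is

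$$
\mathrm{Reg}(T)=\mathbb E\Big[\max_{x\in\mathcal F(u)}\sum_{t=1}^T g_t^\top p(x)-\sum_{t=1}^T g_t^\top p(x_t)\Big].
$$

### 2.2 Violation

The violation is

$$
\mathrm{Vio}(T)=\mathbb E\sum_{t=1}^T \mathrm{sh}(x_t).
$$

A surplus in one slot cannot cancel a deficit in another, so this measure is stricter than that of [1]. Our lower bounds also hold when such cancellation is allowed. Each slot contributes at most $m$ to the regret and to the violation.

## 3 Policy Design

The users' estimates differ, so they cannot always compute the same plan. Our policies keep the users at most one step apart, and use a rounding procedure for which one step is harmless.

Put $\Lambda=\ln(4mMT^3)$. For $z=(w,y)\in\mathbb R^M\times\mathbb R^M$, let $\mathrm{LP}(z)$ be the lexicographically first maximizer of $y^\top p(x)$ over $\mathcal F(w)$. If that set is empty, let it be the uniform plan. Write $P(z)=p(\mathrm{LP}(z))$.

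A *random grid of spacing $\ell$* is $\ell\mathbb Z$ in each coordinate, with independent uniform shifts. We write $\lceil z\rceil$ for $z$ rounded up to the grid. The *margin* of $z$ is the least distance from one of its coordinates to that coordinate's grid. Different random choices below use independent parts of the seeds.

### 3.1 Dependent Rounding Without Collisions

**Chain**$(p^0,\dots,p^k)$ takes a list of selection vectors and proceeds as follows.

1. With the $j$-th part of the slot's seed, round $p^j$ to an $m$-set $S_j$ that contains each arm $i$ with probability $p^j_i$ [6].
2. Place the arms of $S_0$ on seats $1,\dots,m$ in increasing order.
3. For $j=1,\dots,k$, let the arms of $S_{j-1}\cap S_j$ keep their seats. Fill the vacated seats with $S_j\setminus S_{j-1}$ in increasing order.
4. Give each user a seat by a shared uniform permutation. The user selects the arm finally on its seat.

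Two lists are *adjacent* if they are equal or one extends the other by one entry.

**Walk**$(x,h)$ takes a plan and a position $h\in\{0,\dots,2m\}$. The seed gives a uniformly random injective assignment $A_0$ of users to arms. It also gives a target assignment with marginals $x$, by a Birkhoff–von Neumann decomposition. For $a=1,\dots,m$, make two steps:

1. If another user occupies the target arm of $a$, move that user to the first vacant arm.
2. Move $a$ to its target arm.

This defines assignments $A_0,\dots,A_{2m}$, and user $a$ selects $A_h(a)$.

**Lemma 1.** *(a) Under* Chain$(p^0,\dots,p^k)$*, a user's arm has law $p^k/m$. Users with adjacent lists do not collide.*

*(b) Under* Walk$(x,h)$*, the arm of user $a$ is uniform if $h=0$ and has law $x^a$ if $h=2m$. Two users whose positions differ by at most one do not collide, provided that their plans agree or one of the positions is $0$.*

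*Proof.* (a) The seat is uniform and independent of the sets, which gives the law. An arm in both $S_{k-1}$ and $S_k$ has the same seat in both, and distinct users have distinct seats.

(b) A vacant arm exists because $M>m$. Targets are distinct, so a user already processed is never moved again. Hence $A_{2m}$ is the target assignment. Consecutive assignments differ by at most one move to a vacant arm, and $A_0$ does not depend on the plan. ∎

Part (a) is the coloring rule of [5], applied to randomly rounded sets. From now on, $p^0=(m/M)\mathbf 1$.

### 3.2 Distributed LG With Time-Varying Rewards (DLG-V)

Each user rounds its estimates to shared grids and solves a linear program. If its margin is small, other users may have rounded differently, so it retreats step by step toward a common choice. With a pooled guarantee it can retreat to a slightly coarser solution, at a small cost. With individual guarantees it retreats along the walk, at a constant cost.

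**Algorithm 1. DLG-V for user $a$**

*Parameters:* $\gamma=M\Lambda T^{-1/3}$ (pooled) or $\gamma=(3m^2M^3\Lambda/T)^{1/5}$ (individual); $\epsilon=\sqrt{3M\Lambda/(\gamma T)}$; $K=\lceil\log_2(1/\epsilon)\rceil$. If $\gamma>1/2$, always select $A_0(a)$.

1. In the first $T_0=\lceil\gamma T\rceil$ slots, select $A_0(a)$. Then set $y=0$ and
$$w_i=\epsilon+\frac M{T_0}\sum_{t\le T_0}\mathbb 1\{I^a_t=i\}U_i(t).$$
2. The seed makes each later slot a *probe* with probability $\gamma$. In a probe, select $i=A_0(a)$ and add $MG_i(t)/(\gamma T)$ to $y_i$.
3. In every other slot, put $z=(w,y)$ and draw fresh shared grids.
   - *Pooled.* For $k=1,\dots,K$, use a grid of spacing $2^{-k}$. Let $\mu_k$ be the margin of $z$, and let $p^k=P(\lceil z\rceil)$. Play Chain$(p^0,\dots,p^h)$, where
$$h=\min\Big\{K,\ \min_k\big(k-1+\lfloor\mu_k/(3\epsilon)\rfloor\big)\Big\}.$$
   - *Individual.* Use one grid of spacing $\gamma$, and let $\mu$ be the margin of $z$. Play Walk$\big(\mathrm{LP}(\lceil z\rceil),\ \min\{2m,\lfloor\mu/(3\epsilon)\rfloor\}\big)$.

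### 3.3 Distributed LG With Stochastic Rewards (DLG-S)

With stochastic rewards, more samples can resolve a small margin. We therefore draw the grids once, from $\omega_0$.

For a pooled guarantee, each user runs an optimistic search on its own. With high probability, the result is the same for every user. Let $\Gamma_r$ be a random grid of spacing $2^{-r}$ in $\mathbb R^2$. Let $\ell_k=m\,256^{-k}$, and let $K'$ be the least integer with $256^{K'}\ge\sqrt T$. A *trial of $p$* is a slot in which the user's arm has law $p/m$.

**Algorithm 2. DLG-S with a pooled guarantee**

Epoch $j\ge1$ has $m\,32^j$ slots, which the users own in rotation. Each user records the epoch $J_k$ in which it finds $p^k$, with $J_0=-2$.

1. By default, in epoch $j$, play Chain$(p^0,\dots,p^b)$. The *base* $b$ is the largest $k$ with $J_k\le j-2$.
2. Suppose that $p^k$ is the last vector found, $k<K'$ and $j\ge J_k+3$. Then run Search$(k+1)$ from scratch in the owned slots of epoch $j$. Make each trial of $p$ by Chain$(p^0,\dots,p^k,p)$. If the search ends within the epoch, its output is $p^{k+1}$.

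*Function* Search$(k)$:

3. Set $r_i=0$ and $(w_i,y_i)=(1,1)$ for all $i$.
4. Let $p=P(w,y)$ and $W=\sum_ip_i2^{-r_i}$. If $W\le\ell_k$, return $p$.
5. Take the first $i$ that maximizes $p_i4^{-r_i}$, and increase $r_i$ by one.
6. For $s=1,2,\dots$, make a fresh batch of $n_s=4^s\lceil3m\Lambda/p_i\rceil$ trials of $p$. From that batch, compute
$$\hat\theta=\frac m{n_sp_i}\sum_t\mathbb 1\{I_t^a=i\}\,(U_i(t),G_i(t)).$$
Stop when the margin of $\hat\theta$ in $\Gamma_{r_i}$ exceeds $2^{1-s}$.
7. Set $(w_i,y_i)=\lceil\hat\theta\rceil$ and go to line 4.

For individual guarantees, the users explore until they are sure of one grid cell. They then walk to its plan.

**Algorithm 3. DLG-S with individual guarantees**

Use a grid of spacing $\ell=(mM)^{3/4}(\Lambda/T)^{1/4}$ in $\mathbb R^{2M}$. If $\ell>1$, always select $A_0(a)$. Put $\epsilon_j=(1+\frac1{2m})^{-j}$. Epoch $j\ge1$ has $\lceil3M\Lambda/\epsilon_j^2\rceil$ slots.

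1. Select $A_0(a)$ in every slot. After each epoch, estimate $(u_i,g_i)$ by that epoch's average of $M\,\mathbb 1\{I^a_t=i\}(U_i(t),G_i(t))$.
2. Leave line 1 after the first epoch $J$ whose estimate $\hat z$ has margin greater than $(4m+1)\epsilon_J$.
3. In each epoch $j>J$, play Walk$(\mathrm{LP}(\lceil\hat z\rceil),\min\{2m,j-J\})$.

Each policy solves and rounds $O(\log T)$ linear programs of polynomial size per slot.

### 3.4 Regret and Violation Analysis

**Theorem 1.** *With time-varying rewards,* DLG-V *is collision-free. Its regret and violation are at most*

$$
O\big(mM\,T^{2/3}\log T\big)\ \text{ (pooled)},\qquad
O\big(m^{7/5}M^{3/5}\,T^{4/5}\log^{1/5}T\big)\ \text{ (individual)}.
$$

**Theorem 2.** *With stochastic rewards,* DLG-S *is collision-free. Its regret and violation are at most*

$$
O\big((mM)^{3/2}\,T^{1/2}\log^{5/2}T\big)\ \text{ (pooled)},\qquad
O\big(m^{7/4}M^{3/4}\,T^{3/4}\log^{1/4}T\big)\ \text{ (individual)}.
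$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all large $T$ and each row below, every collision-free policy has an instance on which $\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}$ is at least the stated bound. The level-1 rewards can be deterministic and known, and the adversary can be oblivious.*

| | Guarantee | Rewards | $(m,M)$ | Lower bound |
|---|---|---|---|---|
| (a) | pooled | stochastic | $(2,3)$ | $c\,T^{1/2}$ |
| (b) | pooled | time-varying | $(4,80)$ | $c\,T^{2/3}\log^{-2/3}T$ |
| (c) | individual | stochastic | $(2,4)$ | $c\,T^{3/4}$ |
| (d) | individual | time-varying | $(2,4)$ | $c\,T^{4/5}\log^{-2/5}T$ |

Part (a) is the classical bandit bound. Parts (b)–(d) are the main results of this paper.

## 4 Applications to Multichannel Selection

We now describe the two networks that give the new lower bounds. Channel $i$ is free for a known fraction $u_i$ of every slot, and its level-2 reward is Bernoulli. We specify its compound mean $g_i$, so its level-2 mean is $g_i/u_i$.

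### 4.1 Four Users With a Pooled Guarantee

Represent a channel by a point $(X,Y)$, with

$$
u=\frac12+\frac X{1000},\qquad g=\frac14+\frac{Y-X}{1000}.
$$

The threshold is $\rho=2.04$. For $j=1,\dots,5$, there is one *special* channel $\mathsf c_j=(j,0)$, and there are three channels at $\mathsf b_j=(\frac{40-j}3,\frac13)$. For each pair $j<k$ there are six further channels:

$$
\mathsf d=\Big(\frac{40-j-k}2,\frac12\Big)\text{ (two)},\quad
\mathsf e=(k,-1),\quad
\mathsf f=(40-j-2k,\,2),\quad
\mathsf o=\Big(\frac{j+k}2,-\frac12\Big)\text{ (two)}.
$$

This gives 80 channels. A channel is *on* at its listed height and *off* at $Y=-50$. Switching a channel changes only its level-2 mean, which stays in $[1/4,3/4]$.

Put $S_j=\{\mathsf c_j,\mathsf b_j,\mathsf b_j,\mathsf b_j\}$ and $S_{jk}=\{\mathsf c_j,\mathsf c_k,\mathsf d,\mathsf d\}$. Consider the following four *exchanges*.

| From | To | Line through | Slope | Kept channels |
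|---|---|---|---|---|
| $S_{jk}$ | $S_j$ | $\mathsf c_k,\mathsf d$ | $1/(40-j-3k)$ | $\mathsf c_j$ |
| $S_{jk}$ | $\{\mathsf c_j,\mathsf c_k,\mathsf e,\mathsf f\}$ | $\mathsf e,\mathsf f$ | $3/(40-j-3k)$ | $\mathsf c_j,\mathsf c_k$ |
| $\{\mathsf c_j,\mathsf c_k,\mathsf e,\mathsf f\}$ | $\{\mathsf c_k,\mathsf o,\mathsf o,\mathsf f\}$ | $\mathsf c_j,\mathsf e$ | $-1/(k-j)$ | $\mathsf c_k,\mathsf f$ |
| $\{\mathsf c_k,\mathsf o,\mathsf o,\mathsf f\}$ | $S_k$ | $\mathsf o,\mathsf f$ | $5/(80-3j-5k)$ | $\mathsf c_k$ |

The exchanges have three properties.

**(E1)** The points of every listed set sum to $(40,1)$. Hence every set meets the guarantee with equality.

**(E2)** The removed and added channels lie on the line, and the kept channels lie strictly above it. The first claim follows from $\mathsf c_k+2\mathsf d=3\mathsf b_j$, $2\mathsf d=\mathsf e+\mathsf f$, $\mathsf c_j+\mathsf e=2\mathsf o$ and $2\mathsf o+\mathsf f=3\mathsf b_k$. In the first three rows, the second claim follows from the sign of the slope. In the last row, the line has height at most $-\frac12+\frac{10}{43}<0$ at $X=k$.

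**(E3)** All slopes lie in $[-1,1/7]$, and all channels have $X\in[0,40]$. Hence every off channel lies below every line.

During an exchange, it is costly to leave a kept channel unused. It is also costly to sample the channel being switched, except when that channel is almost on. We will show that a policy beating $T^{2/3}$ therefore cannot change the user of a kept channel. Then $\mathsf c_j$ has the same user in $S_j$ as in $S_{jk}$, and $\mathsf c_k$ has the same user in $S_k$ as in $S_{jk}$. The five special channels would need five different users.

### 4.2 Two Users With Different Guarantees

Take $\rho_1=0.9$, $\rho_2=0$, and four channels with

$$
u=(0.7,\ 0.8,\ 0.9,\ 1),\qquad g=(0.5+\delta,\ 0.6,\ 0.4,\ 0.3),\qquad|\delta|\le0.02 .
$$

Write $(i,i')$ when user 1 selects $i$ and user 2 selects $i'$. Two feasible plans compete:

- Plan I always plays $(3,2)$ and earns $1$.
- Plan II mixes $(2,1)$ and $(4,2)$ equally and earns $1+\delta/2$.

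Thus the sign of $\delta$ decides whether user 1 should ever take the valuable channel 2. User 1 can learn that sign only on channel 1, where its guarantee suffers.

## 5 Discussions

### 5.1 Impact of the Reward Model

After $n$ samples, two users can disagree about a randomly placed threshold with probability of order $n^{-1/2}$. With stochastic rewards, they need to keep sampling only when they are near the threshold, which is cheap on average. With time-varying rewards, later samples cannot repair an estimate of the past. Lemma 3 shows that the users must then pay for precision in advance. Balancing $n$ against $T/\sqrt n$ gives $T^{2/3}$.

### 5.2 Impact of the Thresholds

Suppose that all individual thresholds equal $\rho/m$. Replacing each $x^a$ by $p(x)/m$ shows that the benchmark is the pooled one. Our pooled analysis bounds the average over users of the shortfalls of their own selection vectors. That average is exactly the individual shortfall, so the pooled rates apply. The exponents $3/4$ and $4/5$ are thus caused by *unequal* thresholds.

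## 6 Related Work

The two-level model is due to Cai et al. [1]. For a single learner with adversarial rewards and stochastic constraints, Bernasconi et al. [2] obtain $\tilde O(\sqrt T)$ regret and violation without a Slater condition. Treating assignments as actions, this covers all four cases of Table 1 for a controller when $m$ and $M$ are fixed.

Several multi-player policies use collisions to obtain or transmit information. Examples are [3] for stochastic rewards and [7] for adversarial rewards. Gan [8] recently obtained square-root adversarial regret in a model that permits collisions. Bistritz et al. [9] study max-min fairness, also with collisions permitted. These works do not address collision-free policies under a guarantee.

The closest works are those of Bubeck and Budzinski [4] and Bubeck, Budzinski and Sellke [5]. They obtain collision-free $\tilde O(\sqrt T)$ regret for stochastic rewards without guarantees. Liu and Sellke [10] study the corresponding gap-dependent rates. From [4], [5] we take random boundaries, layered buffers, the coloring rule, and the idea of obstructing a consistent labeling of the users. The rates $T^{4/5}$ and $T^{3/4}$ appear in [4] as suboptimal upper bounds for simple strategies, and [7] suggests that $T^{4/5}$ is attainable with shared randomness. Theorem 3 shows that individual guarantees make these exponents unavoidable.

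Rounding to shared grids comes from replicable learning [11], as does bounding the derivative of an acceptance probability. Sequential tests reduce the expected cost of replicability in [12]. The analysis of DLG-V uses the perturbed-leader argument of Kalai and Vempala [13]. Dekel et al. [14] use multi-scale noise to prove a lower bound for switching costs. Here such noise serves to neutralize adaptive sampling after a stopping time.

## 7 Conclusion and Future Work

We have determined the optimal exponents for learning with guarantee when users share randomness but can neither communicate nor collide. Time-varying rewards and unequal thresholds leave the centralized exponent unchanged, but each raises the distributed one.

Some questions are not settled here. We do not claim the optimal dependence on $m$, $M$ or $\log T$. Our $T^{2/3}$ lower bound uses four users and does not cover two or three. Finally, the lower bounds do not apply to policies that may collide deliberately.

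## Appendix A: Proof of Theorem 1

We use three facts here and in Appendix B.

**(F1)** Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted, with conditional means at most $\alpha$, and let $\epsilon\le1$. By Freedman's inequality [15], all centered partial sums are at most $\epsilon\alpha n$ in absolute value, except with probability $2e^{-\alpha n\epsilon^2/3}$.

**(F2)** Fix $z\in\mathbb R^n$ and draw a grid of spacing $\ell$. Then $\zeta=\lceil z\rceil-z$ is uniform on $[0,\ell)^n$. The margin is a function of $\zeta$, and it is below $s$ with probability at most $2ns/\ell$. For a fixed grid, the margin is 1-Lipschitz in the sup norm. Points closer to $z$ than its margin have the same rounding as $z$.

**(F3)** Suppose that $u\le w\le u+\delta$ for a vector $\delta$, and let $x=\mathrm{LP}(w,y)$. Then $\mathcal F(u)\subseteq\mathcal F(w)$ and $\mathrm{sh}(x)\le\delta^\top p(x)$. If also $g\le y\le g+\delta$, then $g^\top p(x)$ is at least the optimal value minus $\delta^\top p(x)$.

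The theorem is trivial if $\gamma>1/2$. Assume $\gamma\le1/2$, which implies $\epsilon<1/2$.

### A.1 Accuracy and Collisions

For a given user, let $z_t=(w,y_t)$ be its state before slot $t>T_0$, and let $\hat g_t=T(y_{t+1}-y_t)$. The initial slots and the probes never have collisions. Hence $\mathbb E[\hat g_t\mid\mathcal H_t]=g_t$.

Let $\mathcal E$ be the event that, for all users and all $T_0<t\le T+1$,

$$
u\le w\le u+2\epsilon\mathbf 1,\qquad\Big\|y_t-\frac1T\sum_{T_0<s<t}g_s\Big\|_\infty\le\epsilon .
$$

By (F1), $\Pr(\mathcal E^c)\le4mMe^{-\Lambda}=T^{-3}$.

On $\mathcal E$, the states of any two users are within $2\epsilon$. Their values of $\lfloor\mu_k/(3\epsilon)\rfloor$ differ by at most one, and so do their depths $h$. If $k\le h$ for one user, then its margin $\mu_k$ is at least $3\epsilon$, so all users compute the same $p^k$. The lists are therefore adjacent. The same argument gives the hypothesis of Lemma 1(b) in the individual case.

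This holds for every value of the current seed. Thus, on $\mathcal E$, there is no collision and $x_t^a$ is the conditional law of $I_t^a$.

### A.2 The Perturbed Leader

Let $p^*$ be the selection vector of the best feasible plan in hindsight.

**Lemma 2.** *Fix a user. Let $\zeta$ be uniform on $[0,\ell)^{2M}$ and independent of the run. Let $\chi(\zeta)\in[0,1]$ have mean $\bar\chi$, and put $q_t=\mathbb E_\zeta[\chi(\zeta)P(z_t+\zeta)]$. Then*

$$
\mathbb E\sum_{t>T_0}g_t^\top(\bar\chi\,p^*-q_t)\le\bar\chi\,m(T\ell+T\epsilon+1)+\frac{M^2}{\gamma\ell}.
$$

*Proof.* Fix $\zeta=(\zeta',\zeta'')$ and write $P_t=P(z_t+\zeta)$. The feasible set $\mathcal F(w+\zeta')$ does not depend on $t$, and on $\mathcal E$ it contains $\mathcal F(u)$. Optimality of $P_t$ gives

$$
(y_{t+1}+\zeta'')^\top P_{t+1}\le(y_t+\zeta'')^\top P_t+\hat g_t^\top P_{t+1}/T .
$$

Sum over $t$ and compare $P_{T+1}$ with $p^*$. On $\mathcal E$, this gives

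$$
\sum_{t>T_0}g_t^\top p^*\le mT(\ell+\epsilon)+\sum_{t>T_0}\hat g_t^\top P_{t+1}.
$$

Off $\mathcal E$, the left side is at most $mT$ and the right side is nonnegative. Multiply by $\chi$ and take expectations. Since $\mathbb E\,\hat g_t^\top q_t=\mathbb E\,g_t^\top q_t$, it remains to bound $\mathbb E\sum_t\hat g_t^\top(q_{t+1}-q_t)$.

In a probe, $\hat g_t=\theta e_i$ with $0\le\theta\le M/\gamma$. With all other coordinates fixed, the $i$-th coordinate of $P$ is a nondecreasing function of $y_i$ with values in $[0,1]$. Any such function $f$ satisfies $\int_0^\ell(f(s+\delta)-f(s))\,ds\le\delta$ for $\delta\ge0$. The integrand is nonnegative, so the weight $\chi$ can only reduce the integral.

Hence $\hat g_t^\top(q_{t+1}-q_t)\le\theta^2/(T\ell)$. The expected number of probes is at most $\gamma T$, which proves the lemma. ∎

### A.3 Pooled Guarantee

By (F2), $h$ is a function of the independent residuals $\zeta_1,\dots,\zeta_K$, whose law does not depend on $z_t$. If $h\le j<K$, then $\mu_k<3\epsilon(j+2-k)$ for some $k\le j+1$. Therefore

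$$
\Pr(h\le j)\le12M\epsilon\sum_{k\le j+1}(j+2-k)2^k\le96M\epsilon\,2^j .
$$

Since $2^{-K}\le\epsilon$, we obtain $\mathbb E\,2^{-h}\le97KM\epsilon$.

On $\mathcal E$, (F3) bounds the shortfall of $p^h$ by $m(2\epsilon+2^{-h})$. This also holds for $h=0$. By Lemma 1(a) and convexity, $\mathrm{Vio}(T)=O(mT(\gamma+KM\epsilon))$.

For the regret, apply Lemma 2 for each $k\ge1$, with $\ell=2^{-k}$ and $\chi=\Pr(h=k\mid\zeta_k)$. Outside probes, the user's arm has law at least $\frac1m$ times the sum of the resulting vectors $q_t$. Sum over $k$ and average over users. Charge $m$ for each initial slot, each probe and each slot with $h=0$. This gives

$$
\mathrm{Reg}(T)\le O(m\gamma T)+mT\big(\mathbb E\,2^{-h}+\epsilon\big)+\frac{4M^2}{\gamma\epsilon}.
$$

The last term equals $4M\epsilon T/(3\Lambda)$. Since $\epsilon=\sqrt3\,T^{-1/3}$, both measures are $O(mM\Lambda T^{2/3})$.

### A.4 Individual Guarantees

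Here $\epsilon=\gamma^2/(mM)$. Let $\chi$ indicate that the margin of user 1 is at least $(6m+2)\epsilon$. By (F2), $1-\bar\chi\le28mM\epsilon/\gamma=28\gamma$.

On $\mathcal E$, whenever $\chi=1$, all users hold the plan of user 1 and are at position $2m$. By (F3), that plan has shortfall at most $m(2\epsilon+\gamma)$. Thus $\mathrm{Vio}(T)=O(m\gamma T)$.

Lemma 2, applied to user 1 with $\ell=\gamma$, gives $\mathrm{Reg}(T)\le O(m\gamma T)+M^2/\gamma^2=O(m\gamma T)$. Substituting $\gamma$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

We analyze a modified run in which colliding users still observe the true rewards. It agrees with the real run until the first collision.

Let $\mathcal E$ be the event that every completed estimate is accurate in each coordinate. Accurate means within $2^{-s}$ in Algorithm 2 and within $\epsilon_j$ in Algorithm 3. By Lemma 1, (F1) and a union bound, $\Pr(\mathcal E^c)\le T^{-2}$. We work on $\mathcal E$ and show that no collision occurs there. To define stopping times beyond $T$, continue the run with exact estimates.

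### B.1 Pooled Guarantee

*All searches agree.* An estimate accepted in line 6 has the same rounding as $(u_i,g_i)$. Hence all searches follow one sequence of iterates, determined by $(u,g)$ and $\omega_0$. By (F3), each iterate has shortfall and reward deficit at most its value of $W$. In particular, both are at most $\ell_k$ for $p^k$.

By Cauchy–Schwarz, the arm chosen in line 5 satisfies, before the increment,

$$
W^2\le mM\,p_i4^{-r_i}. \tag{1}
$$

Every such step has $W>\ell_{K'}$. So the searches terminate and use only scales $r\le\bar r=O(\Lambda)$.

*Their durations nearly agree.* Consider the step that raises $r_i$ to $r$. Let $\mu=2^{-r}\kappa_{i,r}$ be the margin of $(u_i,g_i)$ in $\Gamma_r$, which is positive almost surely. Let $s^*$ be the least $s$ with $2^{-s}<\mu$.

Stopping at $s$ implies $\mu>2^{-s}$, and $\mu>3\cdot2^{-s}$ forces a stop. The test therefore ends at $s^*$, $s^*+1$ or $s^*+2$. With $n=n_{s^*}$, it uses between $n$ and $22n$ trials. From $4^{s^*}\le4/\mu^2$ and (1), we get $n\le64m^2M\Lambda/(W\kappa_{i,r})^2$.

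Each pair $(i,r)$ occurs at most once in a search. Therefore

$$
\sum_{\text{steps}}W\sqrt n\le Q:=8m\sqrt{M\Lambda}\,Z,\qquad Z=\sum_i\sum_{r\le\bar r}\frac1{\kappa_{i,r}}. \tag{2}
$$

By (F2), $\Pr(\kappa_{i,r}<s)\le4s$. It follows that $\mathbb E\min\{Z,T\}=O(M\Lambda^2)$.

Let $\tau_k$ be the sum of $n$ over the steps of Search$(k)$. Then $\tau_k\le(Q/\ell_k)^2$. Let $j_k$ be the least $j\ge1$ with $32^j\ge\tau_k$. This search fails in epochs before $j_k$ and succeeds in epochs after $j_k$.

Define $J_0^*=-2$ and $J_k^*=\max\{J^*_{k-1}+3,\ j_k\}$. By induction, every user has

$$
J_k\in\{J_k^*,\,J_k^*+1\}. \tag{3}
$$

*No collision occurs.* By (3) and $J^*_{k+1}\ge J_k^*+3$, the users' bases differ by at most one. Their default lists are therefore adjacent.

Suppose that some user runs Search$(k+1)$ in epoch $j$. Then $J_k^*+3\le j\le J^*_{k+1}+1$. By (3), every user has $J_k\le j-2$ and $J_{k+1}\ge j-1$, so every base equals $k$. Only the owner of a slot makes a trial, and its list extends the common list by one entry. Lemma 1(a) applies.

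*The cost is small.* We have $32^{j_k/2}\le6Q/\ell_k$ and $32^{3/2}<256$. Induction gives $32^{J_k^*/2}\le6Q/\ell_k$.

If a user has base $k<K'$ in epoch $j$, then $j\le J^*_{k+1}+2$. Hence $\ell_k\le2^{16}Q\,32^{-j/2}$. By convexity, default play adds $O(mQ\,32^{j/2})$ to either measure in epoch $j$, plus at most $\ell_{K'}\le m/\sqrt T$ per slot.

By (2), the trials of one user in epoch $j$ add at most

$$
\frac1m\sum_{\text{steps}}W\min\{22n,32^j\}\le\frac5m\,Q\,32^{j/2}.
$$

The last epoch has $32^j\le32T/m$, so the total is $O(Q\sqrt{mT})$. It is also at most $mT$. Taking expectations gives $O((mM)^{3/2}\Lambda^{5/2}\sqrt T)$.

### B.2 Individual Guarantees

Let $\mu$ be the margin of $(u,g)$, and let $J^*$ be the least $j\ge1$ with $\mu>4m\epsilon_j$. No user passes the test before epoch $J^*$. Since $4m\epsilon_j=(4m+2)\epsilon_{j+1}$, every user passes by epoch $J^*+1$.

Thus positions differ by at most one. All users that have passed hold the plan $\mathrm{LP}(\lceil(u,g)\rceil)$. Lemma 1(b) excludes collisions.

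After epoch $J^*+2m$, everyone plays that plan. By (F3), it costs at most $m\ell$ per slot. Since $\epsilon_{J^*}\ge\mu/(5m)$, the number of earlier slots is at most $b/\mu^2$, where $b=O(m^3M\Lambda)$. By (F2),

$$
\mathbb E\min\{T,b/\mu^2\}\le\int_0^T\frac{4M}\ell\sqrt{b/s}\,ds=\frac{8M\sqrt{bT}}\ell .
$$

Both measures are therefore $O\big(m\ell T+m(mM)^{3/2}\sqrt{\Lambda T}/\ell\big)$. Substituting $\ell$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

For part (a), take $u=\mathbf 1$, $\rho=0$, and Bernoulli means $(1,\frac12,\frac12\pm\delta)$ with $\delta=1/(8\sqrt T)$. By Pinsker's inequality, the two runs are within total variation $1/2$. Collecting arm 3 costs at least $\delta$ in one instance, and failing to collect it costs at least $\delta$ in the other. The two regrets sum to at least $\delta T/2$.

For the other parts, fix a collision-free policy. Let $B$ be one plus its worst-case value of $\max\{\mathrm{Reg},\mathrm{Vio}\}$. The letter $C$ denotes absolute constants.

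### C.1 Detached Runs

A *table* $(\nu_t)_{t\le T}$ gives the means of independent Bernoulli level-2 rewards. A constant table is a stochastic instance. A general table is a mixture of oblivious instances. By averaging, the collision and performance bounds hold for it against any fixed feasible plan.

In a *detached run*, each user reads its own independent sample of the table and always receives non-collision feedback. We still define $\mathcal I_t$ from the selected arms. Until the first collision, users in the real run read distinct entries of the table. The two runs can therefore be coupled to agree with probability at least $1-1/T$. From now on, all probabilities refer to detached runs.

For $0\le\lambda\le2$, define the *score* of slot $t$ as $\sum_{i\in\mathcal I_t}u_i\nu_{t,i}$ plus $\lambda$ times the signed level-1 surplus. The surplus is the level-1 reward collected by all users minus $\rho$ in part (b). It is that collected by user 1 minus $\rho_1$ in parts (c) and (d). For every feasible plan $x$,

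$$
\sum_t\sum_iu_i\nu_{t,i}\,p_i(x)-\mathbb E\sum_t\mathrm{score}_t\le CB. \tag{4}
$$

Let $\omega$ collect all randomness of the policy. For a slot $r$, put $F_{a,i}=\Pr(I_r^a=i\mid\omega)$. Given $\omega$, the users are independent. The probability that exactly one selects $i$ is therefore at most $\max\{F_{a,i},1-F_{a,i}\}$. Hence

$$
F_{a,i}(1-F_{a,i})\le\min\{F_{a,i},1-F_{a,i}\}\le\Pr(i\notin\mathcal I_r\mid\omega). \tag{5}
$$

Write $\langle\cdot\rangle$ for the average over $\omega$ and a uniform slot $r$. Put $\Phi(F)=3F^2-2F^3$ and $H=\lceil\log_2T\rceil+1$.

### C.2 Changing the User of an Arm Is Expensive

**Lemma 3.** *Fix a user $a$, arms $i$ and $i^\circ$, and vectors $\nu$ and $\nu'=\nu-\Delta e_i$ in $[1/4,3/4]^M$, where $\Delta>0$. Suppose that every table $\nu_t=\nu-\Delta\psi_te_i$ with $\psi_t\in[0,1]$ satisfies*

$$
\sum_t\Pr(i^\circ\notin\mathcal I_t)\le N,\qquad\sum_t\psi_t\Pr(I_t^a=i)\le N. \tag{6}
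$$

*Let $D=\langle|\Phi(F_{a,i^\circ}(\nu))-\Phi(F_{a,i^\circ}(\nu'))|\rangle$, where $\nu$ and $\nu'$ stand for constant tables. Then, for every $n\ge1$,*

$$
D\le\frac{48N\sqrt{n+1}}T+\frac{2H^2\Delta^2N}n. \tag{7}
$$

*If the first inequality of (6) is assumed only for constant tables, then $D\le24\Delta N/\sqrt T$.*

*Proof.* Let $\psi(s)=\sin^2(\pi s/2)$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. This function is $C^1$, and $\psi'^2\le\pi^2\psi$. Fix $\omega$ and $r$, and set $\psi_t=\psi(s_t)$. Regard $F=F_{a,i^\circ}$ and $\Psi=\Phi(F)$ as functions of $(s_1,\dots,s_T)$. Define

$$
\iota_t=\Delta^2\psi(s_t)\Pr(I_t^a=i\mid\omega)\le1 .
$$

This number depends only on $s_1,\dots,s_t$.

*Step 1: a prefix.* Differentiating the likelihood of the user's observations gives $\partial_tF=\mathbb E[\mathbb 1\{I_r^a=i^\circ\}L_t\mid\omega]$, where

$$
L_t=-\Delta\psi'(s_t)\,\mathbb 1\{I_t^a=i\}\,\frac{V_i(t)-\nu_{t,i}}{\nu_{t,i}(1-\nu_{t,i})}.
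$$

The $L_t$ are martingale differences, with second moments at most $\frac{16}3\pi^2\iota_t\le64\iota_t$. Subtract $1/2$ from the indicator and apply Cauchy–Schwarz. Since $\Phi'(F)=6F(1-F)$, we get, for every $\tau$,

$$
\Big|\sum_{t\le\tau}\partial_t\Psi\Big|\le24F(1-F)\Big(\sum_{t\le\tau}\iota_t\Big)^{1/2}. \tag{8}
$$

For the last claim of the lemma, take $s_t=s$ and $\tau=T$, and use $\sum_t\iota_t\le\Delta^2T$. Integrate over $s\in[0,1]$, then average using (5) and (6).

*Step 2: noise at every time scale.* Extend time to $T'=2^{H-1}$, with $\iota_t=\partial_t\Psi=0$ for $t>T$. Give each dyadic interval $J\subseteq\{1,\dots,T'\}$ an independent variable $\xi_J$, uniform on $[0,1/H]$. For $s\in[-1,1]$, set

$$
s_t=s+\sum_{J\ni t}\xi_J .
$$

Each slot lies in $H$ dyadic intervals. Hence the table equals $\nu$ at $s=-1$ and $\nu'$ at $s=1$. Also, $\frac d{ds}\mathbb E_\xi\Psi=\mathbb E_\xi\sum_t\partial_t\Psi$.

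Let $\tau$ be the first $t$ with $\iota_1+\dots+\iota_t\ge n$, or $T'$ if there is none. By (8), the terms with $t\le\tau$ contribute at most $24\sqrt{n+1}\,\mathbb E_\xi[F(1-F)]$ in absolute value.

*Step 3: the suffix.* Let $\mathcal D$ be the partition of $(\tau,T']$ into maximal dyadic intervals. It has at most $H$ members. The event $\{J\in\mathcal D\}$ depends only on the $s_t$ that precede $J$. It therefore does not depend on $\xi_J$.

Moreover, $\sum_{t\in J}\partial_t\Psi=\partial\Psi/\partial\xi_J$. Since $0\le\Psi\le1$, the average of this derivative over $\xi_J$ lies in $[-H,H]$. Thus

$$
\Big|\mathbb E_\xi\sum_{t>\tau}\partial_t\Psi\Big|
=\Big|\sum_J\mathbb E_\xi\Big[\mathbb 1\{J\in\mathcal D\}\frac{\partial\Psi}{\partial\xi_J}\Big]\Big|
\le H\,\mathbb E_\xi|\mathcal D|
\le\frac{H^2}n\,\mathbb E_\xi\sum_t\iota_t .
$$

The last step is Markov's inequality, since $\mathcal D$ is empty unless $\sum_t\iota_t\ge n$.

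Add the prefix and suffix bounds, integrate over $s\in[-1,1]$, and average over $\omega$ and $r$. The table is independent of $\omega$ and $r$, so (5) and (6) give (7). ∎

### C.3 Proof of Part (b)

Use the network of Section 4.1. Identify a set of channels with the constant table in which exactly those channels are on.

Carry out an exchange from $S$ to $S'$ one channel at a time. First switch on the channels of $S'\setminus S$, then switch off those of $S\setminus S'$. In each step, one of the two sets is entirely on and does not contain the moving channel $i$. Call it $S^*$.

Let $\sigma$ be the slope of the exchange line, and take $\lambda=1-\sigma\in[6/7,2]$. In the coordinates $(u,g)$, the line is $g+\lambda u=\beta$ for a constant $\beta>0$. For each channel $l$, put $\phi_{t,l}=u_l\nu_{t,l}+\lambda u_l-\beta$.

Let $\psi_t=0$ mean that $i$ is on, and $\psi_t=1$ that it is off. By (E2) and (E3), $\phi_{t,l}$ is a positive constant for each kept channel. It is zero on the rest of $S^*$ and nonpositive outside $S^*$. Also, $\phi_{t,i}=-u_i\Delta\psi_t$. By (E1), the reward of $S^*$ minus the score of slot $t$ equals

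$$
\beta\,(4-|\mathcal I_t|)+\sum_{l\in S^*\setminus\mathcal I_t}\phi_{t,l}+\sum_{l\in\mathcal I_t\setminus S^*}|\phi_{t,l}| .
$$

All terms are nonnegative. The total is at least a positive constant if a kept channel is missing from $\mathcal I_t$. It is at least a positive constant times $\psi_t$ if any user selects $i$, whether or not it collides there.

So (4) gives (6) with $N=CB$, for every user and every kept channel $i^\circ$. With $n=(H^2T)^{2/3}$, Lemma 3 gives $D\le CB(H/T)^{2/3}$.

For a given $(\omega,r)$, let $\Sigma$ be the sum of the following quantities:

- the absolute changes of $\Phi(F_{a,i^\circ})$, over all steps of all exchanges, all users and all kept channels;
- the five probabilities $\Pr(\mathsf c_j\notin\mathcal I_r\mid\omega)$, each under the table $S_j$.

The number of terms is an absolute constant, so $\langle\Sigma\rangle\le CB(H/T)^{2/3}$. It remains to show that $\Sigma\ge0.1$ for every $(\omega,r)$.

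Suppose that $\Sigma<0.1$. Under $S_j$, inequality (5) puts each $F_{a,\mathsf c_j}$ below $0.1$ or above $0.9$. These four numbers sum to more than $0.9$. Hence some user $a(j)$ has $F_{a(j),\mathsf c_j}>0.9$, and so $\Phi(F_{a(j),\mathsf c_j})>0.9$.

There are five special channels and four users, so $a(j)=a(k)=a$ for some $j<k$. The exchange between $S_j$ and $S_{jk}$ keeps $\mathsf c_j$. The three exchanges between $S_k$ and $S_{jk}$ keep $\mathsf c_k$. Under $S_{jk}$, both $\Phi(F_{a,\mathsf c_j})$ and $\Phi(F_{a,\mathsf c_k})$ therefore exceed $0.8$.

Then user $a$ selects each of two different channels with probability greater than $1/2$, which is impossible. Thus $B\ge c\,(T/H)^{2/3}$.

### C.4 Proof of Parts (c) and (d)

Use the network of Section 4.2, and let $\delta=\delta_t$ vary in $[-\ell,\ell]$, where $\ell\le0.02$. All level-2 means lie in $[1/4,3/4]$. Take $\lambda=1$.

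Without a collision, the score is the sum of the two users' entries in the following table.

| Channel | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| User 1 | $0.3+\delta_t$ | $0.5$ | $0.4$ | $0.4$ |
| User 2 | $0.5+\delta_t$ | $0.6$ | $0.4$ | $0.3$ |

The pair $(2,1)$ scores $1+\delta_t$, and the pairs $(3,2)$ and $(4,2)$ score $1$. Every other pair, including a collision, scores at most $0.92$. Call these other pairs *bad*.

Let $C_0$ be the constant in (4), and set $\ell=10C_0B/T$. We may assume that $B/T$ is below any fixed constant, since otherwise there is nothing to prove.

Apply (4) to Plan I. The expected number of bad slots is at most $N=(C_0B+\ell T)/0.08=O(B)$. A slot is bad whenever channel 2 is missing from $\mathcal I_t$ or user 1 selects channel 1. Thus (6) holds with $a=1$, $i=1$, $i^\circ=2$ and $\Delta=2\ell/0.7=O(B/T)$. It holds for all tables in part (d), and for constant tables in part (c).

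Write $F^\pm$ for $F_{1,2}$ under the constant table $\delta=\pm\ell$.

- If $\delta=-\ell$, the score is at most $1-\ell\,\mathbb 1\{I^1_t=2\}$. Applying (4) to Plan I gives $\langle F^-\rangle\le0.1$.
- If $\delta=\ell$, the score is at most $1+\ell\,\mathbb 1\{I^1_t=2\}$. Applying (4) to Plan II gives $\langle F^+\rangle\ge0.4$.

Since $|\Phi(F)-F|\le F(1-F)$, inequalities (5) and (6) give $D\ge0.3-2N/T\ge0.2$.

For stochastic rewards, the last claim of Lemma 3 gives $0.2\le CB^2/T^{3/2}$. This proves (c).

For time-varying rewards, take $n=H^{4/5}T^{2/5}$ in (7), and put $b=BH^{2/5}T^{-4/5}$. Then $0.2\le C(b+b^3)$, so $b$ is bounded below by a positive constant. This proves (d). ∎
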